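\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic}

\newtheorem{lemm}{Lemma}[section]
\newtheorem{theo}[lemm]{Theorem}
\newtheorem{propo}[lemm]{Proposition}
\newtheorem{assump}[lemm]{Assumptions}
\newtheorem{aim}[lemm]{Aims}
\newtheorem{defi}{Definition}[section]
\newtheorem{rema}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\pf}[1]{\noindent{\bf Proof.} See Appendix~\ref{#1}.\hfill$\Box$\medskip}
\def\BC{\mathcal{B}}\def\CC{\mathcal{C}}\def\EC{\mathcal{E}}\def\KC{\mathcal{K}}
\def\SC{\mathcal{S}}\def\WC{\mathcal{W}}\def\XC{\mathcal{X}}
\def\bb{\bm{b}}\def\cb{\bm{c}}\def\db{\bm{d}}\def\eb{\bm{e}}\def\fb{\bm{f}}
\def\gb{\bm{g}}\def\ib{\bm{i}}\def\rb{\bm{r}}\def\ub{\bm{u}}\def\vb{\bm{v}}
\def\wb{\bm{w}}\def\xb{\bm{x}}\def\yb{\bm{y}}\def\zb{\bm{z}}
\def\zeb{\bm{\zeta}}\def\omb{\bm{\omega}}\def\taub{\bm{\tau}}\def\zero{\bm{0}}

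\begin{document}

\title{The minimax total correction of monotone ellipsoidal state estimators
under sporadic measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set-membership estimate that must satisfy each incoming measurement has to
move. We study the sum $J$ of the lengths of these corrections, for
deterministic estimators and linear systems with nonexpansive state matrices.

Consider first a constant state in a ball of radius $\rho$, in dimension
$n\ge3$. No tuning of the one-parameter ellipsoidal correction of Becis-Aubry
\cite{Bec} can both satisfy each measurement and guarantee that the estimate
converges. The best worst-case value of $J$ in that family, after $T$
measurements, has order $\rho\min\{T^{1/2},n^{1/2}T^{1/4}\}$.

We construct another rank-one correction, also of cost $O(n^2)$ per scalar
measurement. Without process noise, it bounds $J$ for all $T$ by the sum of the
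initial semi-axes lengths. For a constant state and $n\ge3$, this is the exact
minimax value among monotone estimators, whose corrections never increase the
square root of the shape matrix.

Finally, let $n\ge3$, let each coordinate of the state drift by at most $\nu_k$
at step $k$, and allow arbitrarily many measurements per step, processed one at
a time. Then a monotone estimator with uniformly bounded $J$ exists if and only
if $\sum_k\nu_k^{2/3}<\infty$.
\end{abstract}

\section{Notations and definitions}\label{sec_not}
\begin{enumerate}
\item Vectors are bold and sets are calligraphic. The standard basis of $\R^n$
is $\ib_1,\dots,\ib_n$. A prime marks the result of a correction, and a
subscript $+$ that of a prediction.
\item $\norm{\cdot}$ is the Euclidean or spectral norm. $\norm{M}_*$ is the sum
of the singular values of $M$, and $M^\dag$ is its pseudo-inverse.
\item SPD and SPSD mean symmetric positive definite and semi-definite.
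$M\le N$ means that $N-M$ is SPSD. The eigenvalues of a symmetric matrix are
ordered as $\lambda_1\ge\dots\ge\lambda_n$.
\item $\BC$ is the closed Euclidean unit ball, $\BC_\infty^m:=[-1,1]^m$, and
$\oplus$ is the Minkowski sum.
\item For $L$ SPSD, $\EC[\cb,L]:=\cb+L\BC$ is a possibly degenerate ellipsoid.
Its shape matrix, written $\varsigma P$ in \cite{Bec}, is $L^2$. Thus $\tr L$
is the sum of its semi-axes lengths.
\item For $L$ SPD, $\norm{\ub}=1$ and $0<a<1$, the \emph{cut} $(\ub,a)$ of
$\EC[\cb,L]$ is the halfspace $\{\cb+L\zeb\mid\zeb\in\R^n,\ \ub^T\zeb\ge a\}$.
It excludes the center and meets the interior of the ellipsoid.
\end{enumerate}

\section{Problem formulation}\label{sec_prob}
We use the model of \cite{Bec}:
\begin{equation}\label{sys}
\xb_{k+1}=A_k\xb_k+B_k\taub_k+R_k\wb_k,\qquad
\wb_k\in\BC_\infty^{m_k},\qquad \xb_0\in\EC[\hat\xb_0,L_0].
\end{equation}
The matrices and the inputs $\taub_k$ are known, and $\rb_{k,i}$ denotes the
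$i$th column of $R_k$. At each time $k\ge1$, finitely many measurements,
possibly none, report that $\xb_k$ belongs to a set
\begin{equation}\label{meas}
\KC=\{\xb\mid\underline y\le\fb^T\xb\le\bar y\}.
\end{equation}
This set is a strip, a halfspace (one bound is infinite) or a hyperplane (the
bounds coincide). A \emph{record} is a sequence of measurements satisfied by
some trajectory of \eqref{sys}.

\begin{assump}
Throughout the paper,
\begin{enumerate}
\item $L_0$ is SPD and $\norm{A_k}\le1$ for all $k$;
\item measurements are revealed and processed one at a time, even when they
belong to the same time step.
\end{enumerate}
\end{assump}

\begin{defi}\label{def_est}
An \emph{estimator} is a deterministic rule that maintains an ellipsoid
$\EC[\cb,L]$, starting from $\EC[\hat\xb_0,L_0]$. It may use the whole model and
all past measurements, and must satisfy:
\begin{description}
\item[(P)] at a prediction, $\cb_+=A_k\cb+B_k\taub_k$ and
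$L_+\BC\supseteq A_kL\BC\oplus R_k\BC_\infty^{m_k}$, with equality if $R_k=0$;
\item[(E)] at a correction, $\EC[\cb',L']\supseteq\EC[\cb,L]\cap\KC$
\emph{(enclosure)};
\item[(A)] at a correction, $\cb'\in\KC$ \emph{(acceptability)}.
\end{description}
The estimator is \emph{monotone} if, in addition,
\begin{description}
\item[(M)] at a correction, $L'\le L$.
\end{description}
Its \emph{total correction} on a record is $J:=\sum\norm{\cb'-\cb}$, the sum
running over all corrections. The pair held at the end of time step $k$ is
$(\hat\xb_k,L_k)$.
\end{defi}

Enclosure and acceptability are the first two aims of \cite{Bec}. Property (M)
holds for the rule $\beta_\varsigma$ recalled in \S\ref{sub_family}, on which the
stability claims of \cite{Bec} are based. That rule gives $L'^2\le L^2$, and the
square root is operator monotone.

For $R_k=0$ and $\norm{A_k}\le1$, \cite[Thm~5.4, points 5--6]{Bec} asserts a
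nonincreasing Lyapunov function and nonincreasing axes. A bound on $J$ is a
further stability property. It makes the distances from the estimate to the
incoming measurement sets summable. For a constant state ($A_k=I_n$, $B_k=0$,
$R_k=0$), it also forces $\hat\xb_k$ to converge, with no excitation assumption.

\begin{aim}
We shall determine, for $n\ge3$,
\begin{enumerate}
\item the best order of $J$ within the correction family of \cite{Bec}, for a
constant state in a ball (Thm~\ref{th_family});
\item the exact minimax value of $J$ over all monotone estimators, for a
constant state, and an algorithm attaining it (Thms~\ref{th_upper} and
\ref{th_minimax});
\item the box-bounded drifts for which this minimax value remains finite
(Thm~\ref{th_noise}).
\end{enumerate}
\end{aim}

\begin{rema}\label{rem_acc}
Condition (A) concerns only the measurement being processed. In
\cite[Thm~5.1]{Bec}, one sweep is stated to satisfy all the measurements of a
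time step, but this fails in general. Start from the unit disc, and process
$x_1\le0$ and then $x_1+x_2\ge1$ with $\beta_\varsigma$. Both hold at $(0,1)$,
yet the final center is $(\frac12,\frac12)$. Remark~\ref{rem_poly} shows how to
obtain simultaneous acceptability.
\end{rema}

\section{Time update (prediction stage)}\label{sec_time}
\subsection{Controlling the sum of the semi-axes lengths}
We use the classical family of outer ellipsoids for a Minkowski sum
\cite{Che,Dur}. Its weights are chosen to control $\tr L$, rather than the
volume or $\tr L^2$.

\begin{lemm}\label{lem_pred}
Let $\norm{A}\le1$, $L$ be SPSD and $R=[\rb_1\cdots\rb_m]$. Put $a_0:=\tr L$,
$a_i:=\norm{\rb_i}$ and $t_i:=a_i^{2/3}/\sum_{j=0}^ma_j^{2/3}$. Omitting the
terms with $a_i=0$, define
\begin{equation}\label{pred}
L_+:=\Big(\frac{AL^2A^T}{t_0}+\sum_{i=1}^m\frac{\rb_i\rb_i^T}{t_i}\Big)^{1/2}.
\end{equation}
Then $L_+$ satisfies (P), and
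$(\tr L_+)^{2/3}\le(\tr L)^{2/3}+\sum_i\norm{\rb_i}^{2/3}$.
\end{lemm}
\pf{app_pred}

\subsection{A constraint on every prediction}
When noise is added, a short axis can be kept short only by lengthening the
longest one.

\begin{lemm}\label{lem_predlow}
If $L$ and $L_+$ are SPD, $\nu\ge0$ and $L\BC\oplus\nu\BC\subseteq L_+\BC$, then
\[
\Big(\frac{\lambda_1(L)}{\lambda_1(L_+)}\Big)^2
+\Big(\frac{\nu}{\lambda_n(L_+)}\Big)^2\le1 .
\]
\end{lemm}
\pf{app_predlow}

\section{Measurement update (correction stage)}\label{sec_meas}
We recall the correction of \cite{Bec} in \S\ref{sub_family} and find its limits
in \S\ref{sub_beta}. The new correction is built in \S\ref{sub_oblique} and
implemented in \S\ref{sub_algo}.

\subsection{The one-parameter family}\label{sub_family}
In \cite[Thms~4.1, 4.2]{Bec}, the interval $[\underline y,\bar y]$ is first
intersected with the range of $\fb^T\xb$ on the ellipsoid. Let $\gamma$ be the
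half-length of the result and $\fb^T\cb+\delta$ its midpoint. With
$L^2=\varsigma P$, $\alpha:=(\fb^TP\fb)^{-1}$ and $0\le\beta<1$, the update is
\begin{equation}\label{family}
\cb'=\cb+\alpha\beta\delta P\fb,\quad
P'=P-\alpha\beta P\fb\fb^TP,\quad
\varsigma'=\varsigma+\alpha\beta\Big(\frac{\gamma^2}{1-\beta}-\delta^2\Big).
\end{equation}
If $\gamma=0$, one takes $\beta=1$ and $\varsigma'=\varsigma-\alpha\delta^2$.
Measurements whose set contains the ellipsoid are ignored.

For a cut $(\ub,a)$, take $\fb=L^{-1}\ub$. Then $\alpha=\varsigma$,
$\gamma=(1-a)/2$ and $\delta=(1+a)/2$, so \eqref{family} reads
\begin{equation}\label{famcut}
\begin{gathered}
\cb'=\cb+\theta L\ub,\qquad L'^2=s\,L(I_n-\beta\ub\ub^T)L,\\
\theta:=\frac{\beta(1+a)}2,\qquad s:=1-a^2+\frac{(\theta-a)^2}{1-\beta}.
\end{gathered}
\end{equation}
Condition (A) is equivalent to $\theta\ge a$, that is, to $\beta\ge2a/(1+a)$.

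\begin{defi}
A \emph{$\beta$-estimator} is an estimator whose corrections have the form
\eqref{family}. The rule selecting $\beta$ is arbitrary, subject to (A).
Monotonicity is not required.
\end{defi}

Three rules are considered in \cite{Bec}: the minimizer
$\beta_\varsigma=\max\{0,1-\gamma/|\delta|\}$ of $\varsigma'$, the minimizer of
the volume, and the minimizer of $\tr L'^2$. For a cut,
$\beta_\varsigma=2a/(1+a)$, and by \eqref{famcut} any smaller $\beta$ gives a
strictly larger $L'^2$. All three rules therefore satisfy (A) on cuts, and the
lower bounds below apply to them.

\subsection{Optimal values for the parameter $\beta$}\label{sub_beta}
The volume and trace criteria go back to Fogel and Huang \cite{Fog}, and the
minimization of $\varsigma'$ to Dasgupta and Huang \cite{Das}. With the latter
criterion, the decrease of $\varsigma$ bounds the sum of the \emph{squared}
corrections. This leaves $J$ and the convergence of the estimate undecided.

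In the study of online algorithms, Bansal et al.\ \cite[\S4]{Ban} gave nested
planar polygons whose minimum-volume ellipses have oscillating centers. Their
mechanism is that a slightly tilted cut of a flat body displaces the center
along a long axis. We use the same mechanism. Here it has to defeat every rule
for $\beta$, including rules with memory, and it yields the exact order in both
$n$ and $T$.

\begin{theo}\label{th_family}
Let $L_0=\rho I_n$ and $R_k=0$, and put
$F(n,T):=\min\{T^{1/2},n^{1/2}T^{1/4}\}$.
\begin{enumerate}
\item The rule $\beta_\varsigma$ gives $J\le\rho F(n,T)$ on every record of at
most $T$ measurements.
\end{enumerate}
Suppose moreover that $n\ge3$ and that the state is constant. For every
$\beta$-estimator, the following hold with one halfspace measurement per time
step.
\begin{enumerate}\setcounter{enumi}{1}
\item For every $T\ge1$, some record of at most $T$ measurements gives
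$J\ge\rho F(n,T)/40$.
\item For some infinite record and some unit vector $\eb$,
\[
\limsup_{k\to\infty}\eb^T\hat\xb_k-\liminf_{k\to\infty}\eb^T\hat\xb_k\ge\rho/4 .
\]
\end{enumerate}
\end{theo}
\pf{app_family}

Thus $\beta_\varsigma$ is optimal in its family up to an absolute factor, and
bounding $J$ requires leaving the family.

\subsection{An oblique ellipsoid bounding the intersection}\label{sub_oblique}
In coordinates where the current ellipsoid is a ball, all the ellipsoids
\eqref{famcut} are symmetric about the axis of the cut. A spherical cap also has
enclosing ellipsoids without this symmetry, as is implicit in the description
by Sturm and Zhang \cite{Stu} of the quadratic functions nonnegative on a cap.
We select one for which $\tr L$ decreases by exactly the length of the
correction.

\begin{theo}[Correction stage]\label{th_oblique}
Let $L$ be SPSD, and let $\KC$ be a closed convex set meeting $\EC[\cb,L]$, with
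$\cb\notin\KC$. Let $\gb$ be the point of least norm in
$\{\zb\mid\cb+L\zb\in\KC\}$, and set
\begin{equation}\label{oblique}
\db:=L\gb,\qquad \cb':=\cb+\db,\qquad L':=L-\frac{\db\db^T}{\norm{\db}} .
\end{equation}
Then $L'$ is SPSD, conditions (E), (A) and (M) hold, and
\begin{gather}
\tr L'=\tr L-\norm{\cb'-\cb},\label{pay}\\
\norm{L'^\dag(\xb-\cb')}\le\norm{L^\dag(\xb-\cb)}
\quad\text{for all }\xb\in\EC[\cb,L]\cap\KC.\label{lyap}
\end{gather}
If $\KC$ is a hyperplane with normal $\fb$ and $L'\fb\ne\zero$, then $L'$ may be
replaced by
\begin{equation}\label{flat}
L'':=L'-\frac{L'\fb\fb^TL'}{\fb^TL'\fb}.
\end{equation}
All the conclusions persist, with $\le$ in \eqref{pay}, and
$\EC[\cb',L'']\subseteq\KC$.
\end{theo}
\pf{app_oblique}

\subsection{The output update algorithm}\label{sub_algo}
For a measurement \eqref{meas}, the vector $\gb$ is a multiple of $L\fb$. This
gives Algorithm~\ref{algo}, which takes $O(n^2)$ operations and needs no
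inversion. From a given ellipsoid it produces the same center as the rule
$\beta_\varsigma$; only the new shape differs.

\begin{algorithm}[H]
\caption{Oblique correction for one measurement}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\cb$, $L$, $\fb$, $\underline y$, $\bar y$
\ENSURE $\cb$, $L$
\STATE $y:=\min\{\bar y,\max\{\underline y,\fb^T\cb\}\}$;
\IF{$y\ne\fb^T\cb$}
\STATE $\db:=(y-\fb^T\cb)\,L(L\fb)/\norm{L\fb}^2$;
\STATE $\cb\gets\cb+\db$; \quad $L\gets L-\db\db^T/\norm{\db}$;
\ENDIF
\IF{$\underline y=\bar y$ and $L\fb\ne\zero$}
\STATE $L\gets L-(L\fb)(L\fb)^T/(\fb^TL\fb)$;
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{rema}\label{rem_poly}
If the measurements of a time step are available together, Thm~\ref{th_oblique}
can be applied once to their intersection, at the price of one convex quadratic
program. The estimate then satisfies all of them, and Thm~\ref{th_upper} below
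holds with the same proof.
\end{rema}

\section{Algorithm properties and optimality analysis}\label{sec_prop}
\subsection{The overall state estimation algorithm}
The \emph{oblique estimator} predicts by \eqref{pred} and corrects by
Algorithm~\ref{algo}. It stores only $\cb$ and $L$. A prediction needs one
matrix square root in general, and no computation for a constant state.

\begin{theo}\label{th_upper}
The oblique estimator is monotone. On every record, in every dimension,
\begin{equation}\label{upper}
J\le\Big((\tr L_0)^{2/3}+\sum_k\sum_{i=1}^{m_k}\norm{\rb_{k,i}}^{2/3}\Big)^{3/2}.
\end{equation}
If $R_k=0$ for all $k$, then $J\le\tr L_0$, and both
$\norm{L_k^\dag(\xb_k-\hat\xb_k)}$ and every $\lambda_i(L_k)$ are nonincreasing
in $k$. For a constant state, $\hat\xb_k$ converges.
\end{theo}
\pf{app_upper}

The limit need not be the true state, since the measurements need not
determine it.

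\subsection{The minimax value}
For a constant state, bounding $J$ is close to nested convex body chasing
\cite{Fri,Ban}. Bubeck et al.\ \cite[Thm~2.1]{Bub} showed that the Steiner points
of nested convex subsets of a ball of radius $\rho$ travel at most $n\rho$,
because the decrease of the mean width pays for each move. Identity \eqref{pay}
follows this idea and gives the same bound. The Steiner point satisfies all past
measurements, but it is an integral that depends on the whole feasible set.
The oblique estimator enforces the latest measurement and keeps one ellipsoid.

With access to the whole feasible set, the movement can be reduced to
$O(\rho\sqrt{n\log n})$ \cite{Bub}, against a lower bound of order $\rho\sqrt n$
\cite{Fri}; see also the recent preprint \cite{Opt}. Enclosing such a trajectory
in growing balls gives an estimator that is not monotone. The next results show
that under (M) no such gain is possible, not even in the constant, however much
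memory and computation are used.

Let $\XC$ be the set of current states compatible with the model and the
measurements received. By (P) and (E), $\XC\subseteq\EC[\cb,L]$.

\begin{propo}\label{pr_force}
Let $n\ge3$. Suppose that a monotone estimator holds $\EC[\cb,L]$ and that $\XC$
has nonempty interior. Let $\Lambda>0$ and $0<\epsilon<1$. Each of the following
outcomes can be forced by finitely many further cuts, after which $\XC$ still
has nonempty interior. Here $J_*$ is the correction caused by these cuts and
$L_*$ is the final matrix.
\begin{enumerate}
\item $J_*\ge\tr L-\epsilon$.
\item Either $J_*>\Lambda$, or both $J_*\ge\lambda_n(L)/4$ and
$\lambda_1(L_*)\ge(1-\epsilon)\lambda_1(L)$.
\end{enumerate}
\end{propo}
\pf{app_force}

\begin{theo}\label{th_minimax}
For $n\ge3$, a constant state and any SPD $L_0$,
\[
\min_{\text{monotone estimators}}\ \sup_{\text{records}}\ J=\tr L_0 ,
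\]
and the oblique estimator attains the minimum. The value is the same if records
are restricted to one halfspace per time step.
\end{theo}
\pf{app_minimax}

\subsection{The threshold for the process noise}
The exponent $2/3$ in \eqref{upper} cannot be raised by any monotone estimator.

\begin{theo}\label{th_noise}
Let $n\ge3$, $A_k=I_n$, $B_k=0$ and $R_k=\nu_kI_n$ with $\nu_k\ge0$. Allow any
finite number of measurements per time step. A monotone estimator with
$\sup_{\text{records}}J<\infty$ exists if and only if
$S:=\sum_k\nu_k^{2/3}<\infty$.

More precisely, the oblique estimator gives $J\le((\tr L_0)^{2/3}+nS)^{3/2}$. If
a monotone estimator gives $J\le\Lambda$ on all records of halfspaces, then
$\Lambda\ge\lambda_1(L_0)$ and
\begin{equation}\label{noiselow}
S^{3/2}\le4\Lambda\sqrt{2+2\ln\big(\Lambda/\lambda_1(L_0)\big)} .
\end{equation}
\end{theo}
\pf{app_noise}

\begin{rema}
For the Steiner point of $\XC$, the weaker condition $\sum_k\nu_k<\infty$
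suffices. Indeed, adding the box $\nu_k\BC_\infty^n$ leaves that point fixed and
raises the mean width by a fixed multiple of $\nu_k$, so the argument of
\cite[Thm~2.1]{Bub} applies. Hence, for $\nu_k=(k+1)^{-p}$ with $1<p\le3/2$, a
uniformly bounded total correction is possible, but no monotone ellipsoidal
estimator achieves it.
\end{rema}

\appendix
\section{Proofs of the results of section \ref{sec_time}}
\subsection{Proof of Lemma \ref{lem_pred}}\label{app_pred}
Let $G:=[AL/\sqrt{t_0}\ \ \rb_1/\sqrt{t_1}\ \cdots\ \rb_m/\sqrt{t_m}]$. Since
$GG^T=L_+^2$, the matrix $G$ maps the unit ball onto $L_+\BC$. For $\zb\in\BC$
and $\wb\in\BC_\infty^m$, the vector $AL\zb+R\wb$ is the image under $G$ of
$(\sqrt{t_0}\,\zb,\sqrt{t_1}\,w_1,\dots,\sqrt{t_m}\,w_m)$, whose norm is at
most $1$. If $R=0$, then $L_+\BC=AL\BC$. This proves (P). Finally, since
$\norm{AL}_*\le\tr L$,
\[
\tr L_+=\norm{G}_*\le\sum_i\frac{a_i}{\sqrt{t_i}}
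=\Big(\sum_ia_i^{2/3}\Big)^{3/2}.
\]

\subsection{Proof of Lemma \ref{lem_predlow}}\label{app_predlow}
Let $\eb$ be a unit eigenvector of $L$ for $\lambda_1(L)$, and $\eb_+$ one of
$L_+$ for $\lambda_n(L_+)$. The inclusion gives
$\norm{L_+^{-1}(\lambda_1(L)\eb\pm\nu\eb_+)}^2\le1$. Averaging over the two signs,
\[
\lambda_1(L)^2\norm{L_+^{-1}\eb}^2+\nu^2/\lambda_n(L_+)^2\le1 .
\]
It remains to use $\norm{L_+^{-1}\eb}\ge1/\lambda_1(L_+)$.

\section{Proofs of the results of section \ref{sec_meas}}
\subsection{Proof of Theorem \ref{th_family}}\label{app_family}
\subsubsection{The upper bound}
The ellipsoids do not depend on how $L^2$ is split into $\varsigma$ and $P$, so
take $\varsigma_0=1$ and $P_0=\rho^2I_n$. With the rule $\beta_\varsigma$,
including the case $\gamma=0$, \eqref{family} gives
\[
p:=\varsigma-\varsigma'=\alpha\beta^2\delta^2,\qquad
q:=\tr P-\tr P'=\alpha\beta\norm{P\fb}^2 .
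\]
The midpoint $\fb^T\cb+\delta$ is a value of $\fb^T\xb$ on the ellipsoid, so
$\alpha\delta^2\le\varsigma$. In particular, $\varsigma$ stays in $[0,1]$.
A prediction keeps $\varsigma$ and increases neither $\tr P$ nor $\norm{P}$.
Hence $\sum p\le1$, $\sum q\le n\rho^2$ and $\norm{P}\le\rho^2$. Moreover,
\[
\norm{\cb'-\cb}^2=p\,\alpha\norm{P\fb}^2\le p\rho^2,\qquad
\norm{\cb'-\cb}^2=\alpha\beta\delta^2q\le p^{1/2}q .
\]
The first bound and the Cauchy--Schwarz inequality give $J\le\rho T^{1/2}$. The
second and H\"older's inequality give
$J\le T^{1/4}(\sum p)^{1/4}(\sum q)^{1/2}\le\rho n^{1/2}T^{1/4}$.

\subsubsection{Tilted cuts}
For points 2 and 3, translate and rescale so that $\hat\xb_0=\zero$ and
$\rho=1$. The true state will be $\xb^*:=\ib_1$. By \eqref{famcut}, $L$ remains
SPD.

Suppose that $\xb^*$ is on the boundary of the current ellipsoid, as it is
initially. For a unit vector $\eb$, put
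\[
h:=\norm{L\eb},\quad \xi:=\eb^T(\cb-\xb^*),\quad
\zb:=L^{-1}(\xb^*-\cb),\quad \bb:=L\eb/h .
\]
Then $\zb$ and $\bb$ are unit vectors and $\bb^T\zb=-\xi/h$.

Assume that $|\xi|\le h/2$, and choose $a,\varepsilon\in(0,\frac12]$ and
$\sigma\in\{-1,1\}$. The Gram matrix of $\zb,\bb$ has eigenvalues at least
$\frac12$. So the solution of
\[
\ub^T\zb=a,\qquad\ub^T\bb=\sigma\varepsilon
\]
in their span has squared norm at most $2(a^2+\varepsilon^2)\le1$. Adding an
orthogonal component gives a unit solution $\ub$. It can be taken in any
subspace of dimension at least $3$ that contains $\zb$ and $\bb$.

The cut $(\ub,a)$ contains $\xb^*$. We call it a \emph{tilted cut}. After it,
\eqref{famcut} gives
\[
\norm{L'^{-1}(\xb^*-\cb')}^2
=\frac1s\Big(1-a^2+\frac{(a-\theta)^2}{1-\beta}\Big)=1,
\]
so $\xb^*$ is again on the boundary. Also $a\le\theta<1$, $\beta\le2\theta$ and
$s\ge1-a^2$. Therefore
\begin{equation}\label{tilt}
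\xi'=\xi+\sigma\theta\varepsilon h,\qquad
h'^2=s(1-\beta\varepsilon^2)h^2\ge(1-a^2)(1-2\theta\varepsilon^2)h^2 .
\end{equation}
Below we use $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$.

\subsubsection{The lower bound}
Put
\[
m:=\min\{n-2,\lfloor\sqrt T\rfloor\},\quad N:=\lfloor T/m\rfloor,\quad
a:=\frac1{2\sqrt T},\quad \varepsilon:=\frac{\sqrt m}{4T^{1/4}}\le\frac14 .
\]
There are $m$ phases. Phase $j$ uses tilted cuts with $\eb=\ib_{j+2}$, with
$\ub\in\WC_j:=\mathrm{span}(\ib_1,\dots,\ib_{j+2})$, and with a sign such that
$\sigma\xi\le0$. It ends as soon as the sum $\Theta$ of its values of $\theta$
reaches $Na$. Since $\theta\ge a$, this takes at most $N$ steps. So there are at
most $T$ steps in all, and $\sum a^2\le\frac14$. Within a phase,
\[
\Theta\le Na+1\le\frac{3\sqrt T}{2m},\qquad\text{hence}\qquad
2\varepsilon^2\Theta\le\frac3{16}.
\]

We check that these cuts exist. By induction using \eqref{famcut}, until the
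end of phase $j$ the center lies in $\WC_j$, and $L^2$ acts on $\WC_j^\perp$ as
the scalar $\prod s$, the product being over all past steps. Hence
$\zb,\bb\in\WC_j$ during phase $j$. The same fact for $j-1$ shows that phase $j$
starts with $\xi=0$ and $h^2=\prod s$.

Since $1-\frac14-\frac3{16}=(\frac34)^2$, \eqref{tilt} shows that during the
phase $h\ge\frac34$, and that $h$ is at least $\frac34$ of each of its earlier
values in the phase. The choice of sign gives
$|\xi'|\le\max\{|\xi|,\varepsilon h\}$. Thus
$|\xi|\le\frac43\varepsilon h\le h/2$ throughout, as required.

Each step moves the center by at least $\frac34\theta\varepsilon$. As
$N\ge T/(2m)$ and $m\ge\frac13\min\{n,\sqrt T\}$,
\[
J\ge\tfrac34\,\varepsilon\,mNa\ge\tfrac3{64}\sqrt m\,T^{1/4}
\ge\tfrac{\sqrt3}{64}F(n,T)\ge\tfrac1{40}F(n,T).
\]

\subsubsection{Oscillation}
Fix $\eb=\ib_2$, so that $\xi_0=0$ and $h_0=1$. Step $k$ is a tilted cut with
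$a_k:=1/(4k)$. Note that $\sum a_k=\infty$ and $\sum a_k^2<\frac18$. The steps
are grouped in stages $j=1,2,\dots$ Stage $j$ uses $\varepsilon_j:=2^{-j-3}$ and
$\sigma_j:=(-1)^j$, and ends as soon as $\sigma_j\xi\ge\frac18$.

Let $H_k:=\max_{i\le k}h_i\ge1$. We prove by induction that
\begin{equation}\label{inv}
|\xi_k|\le H_k/4,\qquad h_k\ge H_k/2 .
\end{equation}
Assume \eqref{inv} up to $k-1$. Then $|\xi_{k-1}|\le h_{k-1}/2$, so step $k$ is
possible. If it belongs to stage $j$, then
\[
-H_{k-1}/4\le\sigma_j\xi_{k-1}\le\sigma_j\xi_k
\le\tfrac18+\tfrac1{16}h_{k-1}\le H_{k-1}/4 ,
\]
which gives the first inequality.

Now consider any stage $j$ begun so far, starting from index $i$. It starts with
$\sigma_j\xi\ge-H_i/4$. Each of its steps increases $\sigma_j\xi$ by at least
$\theta\varepsilon_jH_i/2$. Before its latest step,
$\sigma_j\xi<\frac18\le H_i/8$. Summing over its steps up to time $k$, we get
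$\varepsilon_j\sum\theta\le\frac34+\varepsilon_j\le1$. The sum of
$2\theta\varepsilon^2$ over all steps up to $k$ is therefore at most
$\sum_j2\varepsilon_j=\frac14$. By \eqref{tilt},
$h_k^2\ge(1-\frac18-\frac14)h_l^2$ for every $l\le k$. This proves \eqref{inv}.

Step $k$ of stage $j$ increases $\sigma_j\xi$ by at least $a_k\varepsilon_j/2$,
so every stage ends. Hence $\xi_k\ge\frac18$ and $\xi_k\le-\frac18$ both occur
infinitely often.

\subsection{Proof of Theorem \ref{th_oblique}}\label{app_oblique}
The set $\CC:=\{\zb\mid\cb+L\zb\in\KC\}$ is closed and convex and meets $\BC$, so
$\norm{\gb}\le1$. Condition (A) holds by definition, and $\db\ne\zero$ because
$\cb\notin\KC$. For every $\yb$, the Cauchy--Schwarz inequality gives
\[
(\db^T\yb)^2=(\gb^TL\yb)^2\le(\gb^TL\gb)(\yb^TL\yb)\le\norm{\db}\,\yb^TL\yb .
\]
Thus $0\le L'\le L$. Taking traces in \eqref{oblique} gives \eqref{pay}.

Put $\vb:=\db/\norm{\db}$, so that $L'=L(I_n-\gb\vb^T)$. Let
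$\xb\in\EC[\cb,L]\cap\KC$ and $\zb:=L^\dag(\xb-\cb)\in\CC\cap\BC$. Since $\gb$ is
the projection of $\zero$ onto $\CC$, we have $\gb^T\zb\ge\norm{\gb}^2$. Hence
\[
\norm{\zb-t\gb}\le\norm{\zb}\le1\qquad\text{for }0\le t\le2 .
\]
The continuous map $t\mapsto1-\vb^T(\zb-t\gb)$ therefore sends $[0,2]$ into
itself, and has a fixed point $t$. For $\zb':=\zb-t\gb$,
\[
\cb'+L'\zb'=\cb+L\big(\zb'+(1-\vb^T\zb')\gb\big)=\cb+L\zb=\xb .
\]
As $\norm{\zb'}\le\norm{\zb}$, this proves (E) and \eqref{lyap}.

Suppose that $\KC$ is a hyperplane. It contains $\xb$ and $\cb'$, so
$\fb^TL'\zb'=0$ and $L''\zb'=L'\zb'$. Finally, $L''\fb=\zero$, and
$0\le L''\le L'$ by the Cauchy--Schwarz inequality.

\section{Proofs of the results of section \ref{sec_prop}}
\subsection{Proof of Theorem \ref{th_upper}}\label{app_upper}
Lemma~\ref{lem_pred} and Thm~\ref{th_oblique} give (P), (E), (A) and (M). Let
$\Psi$ be $\tr L$ plus the correction accumulated so far. By \eqref{pay}, a
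correction does not increase $\Psi$.

At the $k$th prediction, put $S_k:=\sum_i\norm{\rb_{k,i}}^{2/3}$. The function
$\chi(t):=(t^{2/3}+S_k)^{3/2}-t$ is nondecreasing, since
$\chi'(t)=(1+S_kt^{-2/3})^{1/2}-1$. Lemma~\ref{lem_pred} gives
$\Psi_+\le\Psi+\chi(\tr L)\le\Psi+\chi(\Psi)$, that is,
$\Psi_+^{2/3}\le\Psi^{2/3}+S_k$. Summation yields \eqref{upper}.

If $R_k=0$, then $L_+\BC=A_kL\BC$. So a prediction increases neither
$\norm{L^\dag(\xb-\cb)}$ at the true state nor, since $\norm{A_k}\le1$, any
$\lambda_i(L)$. For corrections, use \eqref{lyap} and (M). For a constant state,
the sequence $(\hat\xb_k)$ has finite length and therefore converges.

\subsection{Proof of Proposition \ref{pr_force}}\label{app_force}
A \emph{response} to a cut is a pair $(\db,\Delta):=(\cb'-\cb,L-L')$ satisfying
(E), (A) and (M). The matrix $L'$ is then SPD, since the new ellipsoid contains
a set with nonempty interior. Condition (A) reads $\ub^TL^{-1}\db\ge a$, so
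\begin{equation}\label{minstep}
\norm{\db}\ge a\,\lambda_n(L).
\end{equation}
We first describe the responses to cuts with small $a$. We then show that such
cuts can be continued, consistently with a true state, until the required axes
are short.

\subsubsection{Responses to nearly central cuts}
\begin{lemm}\label{lem_rigid}
Let $(\db_j,\Delta_j)$ be a response to the cut $(\ub_j,a_j)$ of an ellipsoid
with matrix $L_j$. Suppose that $L_j\to L$ with $L$ SPD, $\ub_j\to\ub$ and
$a_j\to0$. Suppose also that $\ub$ lies in an $L$-invariant subspace
$\SC\ne\R^n$. Then $(\db_j,\Delta_j)\to0$ and, along a subsequence,
\[
\frac{\db_j}{\norm{\db_j}}\to\frac{L\ub}{\norm{L\ub}},\qquad
\frac{\Delta_j}{\norm{\db_j}}\to D,
\]
where $D$ is SPSD, vanishes on $\SC^\perp$, and has $\tr D\le1$.
\end{lemm}

\noindent{\bf Proof.} \emph{Step 1: the responses tend to zero.}
We have $L_j'\le L_j$. The old and new ellipsoids intersect, so
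$\norm{\db_j}\le2\norm{L_j}$. The new one contains a ball of radius
$\lambda_n(L_j)(1-a_j)/2$. Hence $(\db_j,L_j')$ is bounded, and each limit point
$(\db,L')$ has $L'$ SPD and $L'\le L$. Put $M:=L'^{-1}L$ and $\bb:=L'^{-1}\db$.
By (E),
\[
\norm{M\zeb-\bb}\le1
\]
for all unit $\zeb$ with $\ub^T\zeb>0$, and by continuity also when
$\ub^T\zeb=0$.

Let $\eb\in\SC^\perp$ be a unit eigenvector of $L$, with eigenvalue $\lambda$.
Then $\eb^TM\eb=\lambda\,\eb^TL'^{-1}\eb\ge1$. Averaging over $\zeb=\pm\eb$ gives
$\norm{M\eb}^2+\norm{\bb}^2\le1$, so $\bb=\zero$. By symmetry in $\zeb$, it
follows that $\norm{M}\le1$, so $\det L\le\det L'$. Together with $L'\le L$, this
forces $L'=L$.

\emph{Step 2: linearization.}
Divide $(\db_j,\Delta_j)$ by $\norm{\db_j}+\norm{\Delta_j}$, which is positive by
\eqref{minstep}. Along a subsequence the quotient tends to a nonzero pair
$(\bar\db,\bar\Delta)$, with $\bar\Delta$ SPSD. For a unit $\zeb$ with
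$\ub^T\zeb>0$ and large $j$, (E) gives
$\norm{\zeb+L_j'^{-1}(\Delta_j\zeb-\db_j)}\le1$, and hence
$\zeb^TL_j'^{-1}(\Delta_j\zeb-\db_j)\le0$. In the limit,
\begin{equation}\label{lin}
\zeb^TL^{-1}\bar\Delta\zeb\le\zeb^TL^{-1}\bar\db
\qquad\text{whenever }\norm{\zeb}=1,\ \ub^T\zeb\ge0 .
\end{equation}

\emph{Step 3: the direction of the center.}
Take $\zeb=\pm\eb$ in \eqref{lin}, for any unit eigenvector $\eb\in\SC^\perp$.
This gives $0\le\eb^T\bar\Delta\eb\le\pm\eb^T\bar\db$. So $\bar\Delta$ vanishes
on $\SC^\perp$, and $\bar\db\in\SC$.

Next let $\omb\in\SC$ be a unit vector with $\ub^T\omb\ge0$, and take
$\zeb=t\omb+\sqrt{1-t^2}\,\eb$ with $0<t<1$. Then \eqref{lin} reads
$t^2\omb^TL^{-1}\bar\Delta\omb\le t\,\omb^TL^{-1}\bar\db$. Letting $t\to0$ gives
$\omb^TL^{-1}\bar\db\ge0$. As this holds for all such $\omb$, we have
$L^{-1}\bar\db=\theta\ub$ for some $\theta\ge0$. By homogeneity and symmetry,
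\eqref{lin} becomes
\begin{equation}\label{lin2}
\zeb^TL^{-1}\bar\Delta\zeb\le\theta\,\norm{\zeb}\,|\ub^T\zeb|
\qquad\text{for all }\zeb\in\R^n .
\end{equation}

\emph{Step 4: the trace.}
The matrix $L-L\ub\ub^TL/(\ub^TL\ub)$ is SPSD and annihilates $\ub$. It is thus
a sum $\sum_i\zeb_i\zeb_i^T$ with $\ub^T\zeb_i=0$. Apply \eqref{lin2} to $L\ub$
and to each $\zeb_i$:
\[
\tr\bar\Delta=\tr(L^{-1}\bar\Delta L)
=\frac{(L\ub)^TL^{-1}\bar\Delta(L\ub)}{\ub^TL\ub}
+\sum_i\zeb_i^TL^{-1}\bar\Delta\zeb_i
\le\theta\norm{L\ub}=\norm{\bar\db}.
\]
In particular $\bar\db\ne\zero$, as otherwise $\bar\Delta$ would vanish too.
Take $D:=\bar\Delta/\norm{\bar\db}$.\hfill$\Box$

\subsubsection{Three cutting procedures}
Fix $\eta>0$, $0<\varepsilon\le1$, $\Lambda>0$ and a point $\xb^*$ in the
interior of $\XC$. For the current pair $(\cb,L)$, let
$\zb:=L^{-1}(\xb^*-\cb)$. Let $\eb_1,\dots,\eb_n$ be orthonormal eigenvectors of
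$L$ for $\lambda_1,\dots,\lambda_n$. Each procedure specifies a running
condition, a subspace $\SC$, a unit vector $\ub^0\in\SC$ and a projector $\Pi$:
\[
\begin{array}{c|c|c|c|c}
 &\text{running condition}&\SC&\ub^0&\Pi\\\hline
\mathrm{I}&\lambda_2\ge\eta&\mathrm{span}(\eb_1,\eb_2)&\zb^T\ub^0=0&I_n\\
\mathrm{II}&\lambda_3\ge\eta&\mathrm{span}(\eb_2,\eb_3)&\zb^T\ub^0=0&I_n\\
\mathrm{III}&\lambda_1\ge2\eta,\ \lambda_2\le\eta&\mathrm{span}(\eb_1)
 &\zb^T\ub^0\ge0&I_n-\eb_1\eb_1^T
\end{array}
\]
Such a $\ub^0$ always exists, and $\SC\ne\R^n$ because $n\ge3$. Put
\[
\phi(L,\zb):=\ln\det L+\ln\norm{\Pi\zb}.
\]
This function is $C^1$ on the open set where $L$ is SPD and $\Pi\zb\ne\zero$
(with $\lambda_1>\lambda_2$ in procedure III). At the start of a procedure, we
choose $\xb^*$ so that $\Pi\zb\ne\zero$. This excludes at most a line.

Let $L^\circ$ and $\phi^\circ$ be the starting values. Let $\Omega$ be the set of
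pairs $(L,\zb)$ satisfying the running condition and
\[
L\text{ SPD},\qquad L\le L^\circ,\qquad\norm{\zb}\le1,\qquad
\phi(L,\zb)\ge\phi^\circ-3\Lambda/\eta .
\]
On $\Omega$ both terms of $\phi$ are bounded above, so both are bounded below.
Hence $\Omega$ is a compact subset of the domain of $\phi$.

For a parameter $\kappa\in(0,1)$, the procedure presents the cut
\[
\ub:=\frac{\ub^0+\kappa\zb/\norm{\zb}}{\norm{\ub^0+\kappa\zb/\norm{\zb}}},
\qquad a:=\frac{\kappa\norm{\zb}}4 .
\]
Since $\ub^T\zb\ge\kappa\norm{\zb}/2>a$, the point $\xb^*$ remains interior to
$\XC$.

\medskip\noindent\emph{Claim.} For some $\kappa$, at every point of $\Omega$ and
for every allowed choice of $(\eb_i)$ and $\ub^0$, every response satisfies
\begin{align}
\tr\Delta&\le(1+\varepsilon)\norm{\db},\label{c1}\\
\phi(L',\zb')&\ge\phi(L,\zb)-3\norm{\db}/\eta,\label{c2}\\
\lambda_1(L')&\ge\lambda_1(L)-\varepsilon\norm{\db}
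\qquad\text{(in procedure II)}.\label{c3}
\end{align}
Here \eqref{c2} includes the assertion that $(L',\zb')$ is in the domain of
$\phi$.

\medskip
Suppose not, and take counterexamples with $\kappa_j\to0$. By compactness we may
assume that the points of $\Omega$, the eigenbases and the vectors $\ub^0_j$
converge. Their limits satisfy the same row of the table, and $\ub_j\to\ub^0$,
$a_j\to0$. Pass to the subsequence given by Lemma~\ref{lem_rigid}.

Since $\tr D\le1$, inequality \eqref{c1} holds for large $j$. So does \eqref{c3},
because $\lambda_1(L')\ge\lambda_1(L)-\eb_1^T\Delta\eb_1$ for each response, and
$D\eb_1=\zero$ in the limit for procedure II.

For \eqref{c2}, note that $\zb'=\zb+L'^{-1}(\Delta\zb-\db)$. The increment of
$\phi$ divided by $\norm{\db_j}$ therefore tends to the derivative of $\phi$, at
the limit point, in the direction
\[
\dot L=-D,\qquad\dot\zb=L^{-1}D\zb-\ub^0/\norm{L\ub^0}.
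\]
The range of $D$ lies in $\SC$, where the eigenvalues of $L$ are at least
$\eta$. So $\tr(L^{-1}D)\le1/\eta$ and $\norm{L^{-1}D}\le1/\eta$. The derivative
of $\ln\det L$ is thus at least $-1/\eta$. For the second term of $\phi$:
\begin{itemize}
\item in procedures I and II, $\zb^T\ub^0=0$, so its derivative is
$\zb^TL^{-1}D\zb/\norm{\zb}^2\ge-1/\eta$;
\item in procedure III, $D$ is a multiple of $\eb_1\eb_1^T$ and $\dot\zb$ is a
multiple of $\eb_1$. Both $\Pi$ and $\Pi\zb$ are locally constant in this
direction, so its derivative is zero.
\end{itemize}
The derivative of $\phi$ is at least $-2/\eta$, so \eqref{c2} also holds for
large $j$. This contradiction proves the claim.

Run the procedure with this $\kappa$. As long as the running condition holds and
the accumulated correction is at most $\Lambda$, (E), (M) and \eqref{c2} keep
$(L,\zb)$ in $\Omega$. By \eqref{minstep} and compactness, each cut then causes a
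correction bounded below by a positive constant. So, after finitely many cuts,
either the accumulated correction exceeds $\Lambda$ or the running condition
fails. The procedure stops there.

\subsubsection{End of the proof}
Let $L$ again denote the matrix in the statement of the proposition.

\emph{Point 1.} Use the budget $\Lambda=\tr L$. Run procedure I, and then
procedure III with a new choice of $\xb^*$. If either exceeds the budget, we are
done. Otherwise procedure I ends with $\lambda_2<\eta$, which persists by (M),
and procedure III ends with $\lambda_1<2\eta$. Summing \eqref{c1} gives
$(1+\varepsilon)J_*\ge\tr L-2n\eta$. It suffices to take $\varepsilon$ and $\eta$
small.

\emph{Point 2.} Run procedure II with $\eta:=\lambda_3(L)/2$ and
$\varepsilon:=\min\{1,\epsilon\lambda_1(L)/\Lambda\}$. Suppose that
$J_*\le\Lambda$. Then $\lambda_3(L_*)<\eta$. No eigenvalue has increased, so
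\eqref{c1} gives
\[
2J_*\ge\tr L-\tr L_*\ge\lambda_3(L)/2\ge\lambda_n(L)/2 .
\]
Summing \eqref{c3} gives
$\lambda_1(L_*)\ge\lambda_1(L)-\varepsilon\Lambda\ge(1-\epsilon)\lambda_1(L)$.

\subsection{Proof of Theorem \ref{th_minimax}}\label{app_minimax}
The upper bound is Thm~\ref{th_upper}. For the lower bound, apply point 1 of
Proposition~\ref{pr_force} with $\XC=\EC[\hat\xb_0,L_0]$, and let
$\epsilon\to0$. For a constant state, a prediction changes neither $(\cb,L)$ nor
$\XC$. The cutting procedures succeed against any sequence of responses, so
their cuts may be presented one per time step.

\subsection{Proof of Theorem \ref{th_noise}}\label{app_noise}
The upper bound is \eqref{upper}. Conversely, suppose that a monotone estimator
gives $J\le\Lambda$ on all records of halfspaces.

At each time $k\ge1$, apply point 2 of Proposition~\ref{pr_force} with
$1-\epsilon=\exp(-2^{-k})$. The set $\XC$ keeps a nonempty interior under these
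cuts and under predictions. Every finite part of the sequence is therefore a
record, and the alternative $J_*>\Lambda$ never occurs.

Let $\ell_k:=\lambda_1(L_k)$. Let $\ell_k^+$ and $w_k$ be the largest and
smallest eigenvalues of the matrix predicted from $L_k$. Point 2 gives
\begin{equation}\label{n1}
\sum_kw_k\le4\Lambda,\qquad\ln\ell_{k+1}\ge\ln\ell_k^+-2^{-k-1}.
\end{equation}
Point 1 could be applied instead after any prediction, so $\ell_k^+\le\Lambda$
for all $k$.

Since $\BC\subseteq\BC_\infty^n$, Lemma~\ref{lem_predlow} gives
\[
\ln\frac{\ell_k^+}{\ell_k}\ge-\frac12\ln\Big(1-\frac{\nu_k^2}{w_k^2}\Big)
\ge\frac{\nu_k^2}{2w_k^2}.
\]
In particular, $\Lambda\ge\ell_0$. Summing and using \eqref{n1}, we obtain
$\sum_k\nu_k^2/w_k^2\le2+2\ln(\Lambda/\ell_0)$. By H\"older's inequality,
\[
S=\sum_kw_k^{2/3}\Big(\frac{\nu_k^2}{w_k^2}\Big)^{1/3}
\le(4\Lambda)^{2/3}\big(2+2\ln(\Lambda/\ell_0)\big)^{1/3}.
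\]
This is \eqref{noiselow}, and it implies $S<\infty$.

\end{document}
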